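# Cluster Complexity in Mean-Field Spin-Glass Models: Ising $p$-spin at Large $p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of Thouless-Anderson-Palmer (TAP) solutions of the Ising $p$-spin model is compared with the number of valleys of its energy landscape. The temperature is fixed, $p$ is large, and the free energy is $-\sqrt{a\log p/p}$. Only solutions with self-overlap close to one that satisfy Plefka's criterion are counted. All results are rigorous and quenched. Let $\Delta=p^{1-a}/4\pi$. For $2<a<4$ the complexity of the valleys follows the supersymmetric branch up to $o(\Delta)$, on both sides of the Gardner threshold $a=3$. For $3<a<4$ the TAP complexity exceeds it by at most $o(\Delta)$. For $2<a<3$ the excess is $(1+o(1))\Delta$, and almost all sign patterns of TAP solutions belong to well separated families with at least $e^{(1-o(1))N\Delta}$ members. For $1<a<2$ the TAP complexity exceeds that of well separated solutions by at most $p^{-(a+1)/2+o(1)}$. The geometry therefore changes a second time, inside the non-supersymmetric phase.

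## I. Introduction

Mean-field spin glasses with interactions among $p\ge3$ spins have exponentially many metastable states over a whole range of free energies. Their growth rate, the complexity, can be computed in two ways. One is to take the Legendre transform of the one step replica symmetry breaking (1RSB) free energy [1]. The other is to count the solutions of the TAP equations [2–4].

For Ising spins the two methods disagree. Building on Gardner's analysis [5], Montanari and Ricci-Tersenghi [6] found the 1RSB computation to be unstable above a free energy $f_G$, which lies below the endpoint $f_{\rm th}$ of the 1RSB curve. They proposed that above $f_G$ the states gather in families, with full replica symmetry breaking inside each one.

Crisanti, Leuzzi and Rizzo [7] then found two saddle points for the TAP count. The first has the Becchi-Rouet-Stora-Tyutin (BRST) supersymmetry and reproduces the 1RSB curve. The second breaks it, and is the larger one above $f_G$. They interpreted the crossing as a change in the individual solutions, which acquire a zero mode [8], and left the complexity of the clusters as an open problem.

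Here we address that problem for large $p$. We prove that between $f_G$ and $f_{\rm th}$, both located to leading order in $p$, the number of TAP solutions is exponentially larger than the number of separate regions they occupy. The count of Ref. [7] therefore cannot be strengthened to a count of clusters. The valleys are counted by the BRST branch, which is discarded there in this range, with an error much smaller than the gap between the two counts.

The closest rigorous results concern either clusters or local optima, without comparing them. Shattering at large $p$ was proved by Gamarnik, Jagannath and Kızıldağ [9]. El Alaoui [10] extended it to the energies considered here, with estimates that do not resolve the gap between the two branches. McKenna and Wu [11] computed the annealed number of one-spin-flip stable and gapped states, a problem going back to Ref. [12]. Kac-Rice bounds for TAP solutions appear in Ref. [13]. Boursier [14] studied the annealed complexity of the generalized TAP functional. She related the supersymmetric formula to isolated extrema deeper than equilibrium, and gave spherical examples where the ordinary annealed count exceeds it.

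In Sec. II we define the model and state the results. In Sec. III we count TAP solutions, and in Sec. IV we count valleys. In Sec. V we compare the two counts and construct the families. Sec. VI contains our conclusions. Three technical lemmas are proved in the appendices.

## II. Model

The energy is $-H$, where
$$H(m)=N^{-(p-1)/2}\sum_{i_1,\dots,i_p=1}^N J_{i_1\dots i_p}m_{i_1}\cdots m_{i_p},\qquad m\in[-1,1]^N,$$
and the $J$'s are independent standard Gaussians. Repeated indices are kept, so that $\mathbb E H(m)H(m')=N(m\cdot m'/N)^p$ exactly. Our energies are $\sqrt2$ times those of Ref. [7].

Brackets denote averages over sites. Let $q=\langle m^2\rangle$, $x_i=\tanh^{-1}m_i$ and $v_i=1-m_i^2$, and let $s$ be the binary entropy. The TAP free energy is $-F$, with
$$F(m)=H(m)+\frac1\beta\sum_i s\Big(\frac{1-m_i}2\Big)+\frac{N\beta}2\big[1-q^p-pq^{p-1}(1-q)\big].$$
The square bracket lies between $0$ and $p^2(1-q)^2/2$. With $\alpha=\beta^2p(p-1)q^{p-2}$ and $\omega=\alpha(1-q)$, the TAP equations and Plefka's criterion [15] are
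$$\beta\,\partial_iH(m)=x_i+\omega m_i,\qquad \alpha\langle v^2\rangle\le1. \tag{1}$$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. We work at free energy $f=-\ell$, where
$$\ell=t/\sqrt p,\qquad t=\sqrt{a\log p},\qquad \varphi_t=\varphi(t)=p^{-a/2}/\sqrt{2\pi}.$$
The results involve the quantities
$$\Sigma_0=\log2-\frac{\ell^2}2+\log\Phi(t),\qquad \Delta=\frac{p\varphi_t^2}2,\qquad \rho=\frac{\varphi_t}{\beta\sqrt p},\qquad \eta=\rho\log^3p .$$
Notice that $\Delta=\beta^2p^2\rho^2/2$. Thus $\eta\ll\Delta$ for $a<3$, while $\Delta\ll\rho$ for $a>3$.

### A. The BRST branch at large $p$

This subsection only translates the replica predictions into our notation. It is not used in the proofs.

Let $y$ be $\beta$ times the Parisi parameter, $k=\beta\sqrt{pq^{p-1}}$, and $g$ a standard Gaussian. The BRST complexity is the stationary value of $\mathcal G(y)-y\ell$, where
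$$\mathcal G(y)=\frac{y\beta}2\big[1-q^p-pq^{p-1}(1-q)\big]-\frac{y^2}2(p-1)q^p+\log\mathbb E(2\cosh kg)^{y/\beta}$$
is evaluated at its stationary $q$ close to one.

Take $2<a<4$ and $y\sqrt p=t+o(1/t)$. The reweighted law of $|kg|$ has density $(1+o(1))\rho$ near the origin. Hence $1-q\sim\rho$, and
$$\mathcal G(y)=\log2+y^2/2+\log\Phi(y\sqrt p)+o(\Delta).$$
The stationary point is $y\simeq\ell-\sqrt p\,\varphi_t$, which gives
$$\Sigma_{\rm BRST}=\Sigma_0-\Delta+o(\Delta).$$
The replicon is $1-(\frac23+o(1))\beta^2p^2\rho$, so $f_G$ corresponds to $a=3$. The curvature $\mathcal G''\simeq1-pt\varphi_t$ changes sign at $a=2$, which is the cusp $f_{\rm th}$.

### B. Statement of the results

Let $d$ be the Hamming distance divided by $N$, and set
$$r=\frac1{p\log p},\qquad r_1=p^{-(a+2)/4}.$$
We count the following objects.

- $\mathcal T$ is the set of solutions of (1), Plefka's criterion included, with $q\ge1-1/(4p)$ and $\ell\le F/N\le\ell+p^{-2}$.
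- $\mathcal S\subset\{\pm1\}^N$ is the set of their sign patterns.
- $\mathcal P$ is the largest number of patterns in $\mathcal S$ with mutual distances at least $r/2$.
- A configuration $\sigma\in\{\pm1\}^N$ is a *bottom* (of a valley) if it maximizes $H$ on $B_\sigma=\{\tau:d(\sigma,\tau)\le r\}$. The set of bottoms with $H\ge N\ell$ is $\mathcal V$.

**Theorem.** *Fix $\beta>0$, $a\in(1,4)$ and $\varepsilon>0$, and let $p\ge p_0(\beta,a,\varepsilon)$. With probability tending to one as $N\to\infty$, the following hold.*

*(a) If $2<a<4$, then $\big|N^{-1}\log|\mathcal V|-(\Sigma_0-\Delta)\big|\le\varepsilon\Delta$.*

*(b) If $3<a<4$, then $N^{-1}\log|\mathcal T|\le\Sigma_0-(1-\varepsilon)\Delta$.*

*(c) If $1<a<3$, then $e^{N(\Sigma_0-\eta)}\le|\mathcal S|\le|\mathcal T|\le e^{N(\Sigma_0+\eta)}$.*

*(d) If $2<a<3$, all but a fraction $3e^{-N\eta}$ of $\mathcal S$ splits into families at mutual distance at least $r/2$. Each family lies within distance $2r_1$ of a bottom and has at least $e^{(1-\varepsilon)N\Delta}$ members. Moreover $\mathcal P\le|\mathcal T|\,e^{-(1-\varepsilon)N\Delta}$.*

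*(e) If $1<a<2$, then $\mathcal P\ge|\mathcal T|\,e^{-2N\eta}$.*

### C. Conventions and tools

The symbols $o$, $O$ and $\ll$ refer to $p\to\infty$, and $o_N$ to $N\to\infty$ at fixed $p$. We always take $p$ large and then $N$ large. Positive constants $c,C$ depend only on $\beta$ and $a$, while $C_p$ may also depend on $p$. "Typically" means with probability $1-o_N(1)$.

The local fields are $h_i=\sigma_i\partial_iH(\sigma)$, and $\sum_ih_i=pH(\sigma)$ by homogeneity. By gauge symmetry we may take $\sigma=\mathbf 1$. For a Hamiltonian with covariance $N\xi(m\cdot m'/N)$, the fields have the law
$$h_i=\sqrt{\xi'(1)}\,(g_i+\zeta),\qquad \operatorname{Var}\zeta=\frac{\xi''(1)}{N\xi'(1)}, \tag{2}$$
where the $g_i$ are standard Gaussians, $\zeta$ is a centered Gaussian, and all are independent.

Let $H^\circ$ be the multilinear part of $H$. Typically, on the whole cube,
$$\|\nabla H\|\le C_p\sqrt N,\qquad |H^\circ|\le2N,\qquad |H-H^\circ|\le N^{3/4}. \tag{3}$$
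The first bound is the standard estimate on the norm of a Gaussian tensor. The second is a union bound over the vertices. The third is a union bound over a net of size $e^{C_pN\log N}$, since $H-H^\circ$ has variance at most $p^2$ at each point.

To pass from annealed to quenched lower bounds, let $\mathcal U_\sigma=\{m\in[-1,1]^N:\|m-\sigma\|_1\le N/10\}$. Define a seminorm on the couplings by
$$\|J\|_\sigma=\max\Big\{\sup_{\mathcal U_\sigma}|H|,\ \frac1p\sum_i|\partial_iH(\sigma)|\Big\}.$$

**Lemma 1.** *Let $W_\sigma(J)\in(0,1]$, with $\log W_\sigma$ Lipschitz of constant $p^{11}$ for $\|\cdot\|_\sigma$. Let $Z=\sum_\sigma W_\sigma$. If $\mathbb EZ\ge2^Ne^{-N/10}$, then typically $Z\ge e^{-Np^{-10}}\,\mathbb EZ$.*

The proof is in Appendix A. Given events $A_\sigma$, we use the cutoff
$$\chi_\sigma=\exp\Big(-p^{10}\inf_{J'\in A_\sigma}\|J-J'\|_\sigma\Big).$$
We say that $A_\sigma$ *nearly holds* if this infimum is less than $p^{-10}N$. The other configurations contribute at most $(2/e)^N$ to $\sum_\sigma\chi_\sigma$.

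## III. TAP complexity at large $p$

### A. Lower bound

Let $1<a<3$. We show that a configuration whose local fields are all moderately large has a TAP solution next to it.

Set $u_0=p^{-5}$, $\bar u=\langle u\rangle$ and $\mathcal K=\{u\in[0,2]^N:\bar u\le u_0\}$. Expanding in the component of $u$ orthogonal to $\mathbf 1$ gives
$$H(\mathbf 1-u)=\big[(1-\bar u)^p+p\bar u(1-\bar u)^{p-1}\big]H(\mathbf 1)-(1-\bar u)^{p-1}u\cdot h+Y(u). \tag{4}$$
Here $Y$ collects the terms of degree at least two, and is independent of $h$. Let $A_{\mathbf 1}$ be the event
$$\min_ih_i\ge\log^2p,\qquad \frac{H(\mathbf 1)}N-\ell\in\Big[\frac{p^{-2}}3,\frac{2p^{-2}}3\Big],\qquad \sup_{\mathcal K}Y\le Nu_0,$$
and let $A_\sigma$ be its gauge images.

We first treat the third condition. The process $Y$ is the orthogonal projection, off the span of $h$, of the Taylor remainder $H(\mathbf 1-u)-H(\mathbf 1)+u\cdot h$. On the cube, $\nabla^2H[u,w]$ has variance at most $p^4\|u\|^2\|w\|^2/N$. On the convex set $\mathcal K$ we have $\|u\|^2\le2Nu_0$. Therefore
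$$\mathbb E\big(Y(u)-Y(u')\big)^2\le\frac2p\|u-u'\|^2 .$$
The Sudakov-Fernique inequality gives $\mathbb E\sup_{\mathcal K}Y\le CNu_0\sqrt{\log p/p}$. Since $Y(0)=0$, Markov's inequality shows that the third condition has probability at least $1/2$. It is independent of the other two.

Given $\zeta$ in (2), the first condition has probability $\Phi(\zeta')^N$, where $\zeta'=\zeta-p^{-1/2}\log^2p$. Conditionally on it, $\sqrt p\,H(\mathbf 1)/N$ converges to $\zeta+\varphi(\zeta')/\Phi(\zeta')$. By continuity, some $\zeta_0=t+O(\varphi_t)$ puts this limit at the center of the required window. Restricting $\zeta$ to a small neighborhood of $\zeta_0$, we obtain
$$\liminf_N\frac1N\log\big(2^N\mathbb P(A_{\mathbf 1})\big)\ge\log2-\frac{\zeta_0^2}{2(p-1)}+\log\Phi(\zeta_0')\ge\Sigma_0-C\Big(\frac{t^2}{p^2}+\varphi_t^2+\rho\log^2p\Big).$$
The error is $o(\eta)$ because $1<a<3$. Let $\mathcal A$ be the set of $\sigma$ for which $A_\sigma$ nearly holds. By Lemma 1 with $W_\sigma=\chi_\sigma$, typically
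$$|\mathcal A|\ge e^{N(\Sigma_0-\eta/2)}. \tag{5}$$

Suppose that $\mathbf 1\in\mathcal A$. On $\mathcal K$ the entropy and Onsager terms of $F$ are at most $CNu_0\log p$. Applying (4) to the nearby couplings $J'\in A_{\mathbf 1}$ gives
$$F(\mathbf 1-u)\le F(\mathbf 1)-\tfrac12N\bar u\log^2p+CNu_0\log p .$$
The maximum over $\mathcal K$ is thus attained at $\bar u<u_0$. At the maximizer all $|m_i|<1$, because the entropy has infinite inward slope at $\pm1$. So the maximizer solves the TAP equations.

This solution has $1-q\le2u_0$, which implies Plefka's criterion, and its value of $F$ lies in the window. It therefore belongs to $\mathcal T$. Its sign pattern is within distance $u_0$ of $\mathbf 1$.

A given pattern can arise in this way from at most $e^{Ns(u_0)}$ elements of $\mathcal A$. Since $s(u_0)\ll\eta$, the lower bound in (c) follows.

### B. Upper bound

Let $1<a<4$. Put $z=p(1-q)\le1/4$ and $k=\beta\sqrt{pq^{p-1}}$. At a solution, homogeneity gives
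$$E:=\frac{H(m)}N=\frac{\langle mx\rangle+\omega q}{\beta p}\ge0 .$$
Thus membership of a solution in $\mathcal T$ is a deterministic restriction on its location. By (3) we may add the restriction $\|x\|^2\le C_pN$, and we do so in all expectations in this section. Define
$$\hat t=\sqrt p\,E\,q^{-(p+1)/2},\qquad t'=\frac{\langle mx\rangle}{qk}=\hat t-\frac\omega k\ge0 .$$

Call a site *soft* if $|x_i|\le5\log p$. Let $\nu$ be $p^{-8}$ plus the fraction of soft sites. The other sites have $v_i\le4p^{-10}$ and entropy at most $p^{-9}$. Cauchy-Schwarz and Plefka's criterion give $1-q\le\sqrt{\nu/\alpha}+4p^{-10}$, and $\alpha\ge\beta^2p^2/2$. Therefore
$$1-q\le\nu,\qquad z^2\le C\nu,\qquad \ell-C\nu\le E\le\ell+p^{-2},\qquad \hat t\le t+tz+2p^{-3/2}\le2t. \tag{6}$$

We use the Kac-Rice formula [16]. For a smooth Gaussian vector field with nondegenerate one-point law, the mean number of zeros in a Borel set is the integral over that set of the density at zero times the conditional mean of the absolute Jacobian determinant. We apply it to $\beta\nabla F$.

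The vector $\beta\nabla H(m)$ has variance $pk^2$ along $m$ and $k^2$ in the orthogonal directions. Its density at $x+\omega m$ is
$$p^{-1/2}e^{-NE^2/(2q^p)}\prod_ik^{-1}\varphi(x_i/k-t'm_i).$$
We have $(x_i/k-t'm_i)^2\ge(|x_i|/k-t')^2-\hat t^{\,2}v_i$. Since $q^{-p}\ge1+z/q$, we also have
$$E^2q^{-p}-\hat t^{\,2}(1-q)=E^2q^{-p}(1-z/q)\ge E^2(1-2z^2).$$
The density is therefore at most
$$e^{N(-E^2/2+E^2z^2)}\prod_ik^{-1}\varphi(|x_i|/k-t').$$

**Lemma 2.** *Let $\Omega=\alpha(1-q)^2$. Uniformly over the allowed $m$,*
$$\mathbb E\big[\,|\det\beta\nabla^2F|\ \big|\ \nabla F=0\big]\le e^{N\mathcal D+C_p\sqrt N}\prod_iv_i^{-1},$$
*where $\mathcal D\le C\Omega$ always, and $\mathcal D\le(\frac12+C\sqrt\omega)\,\Omega$ if $\omega\le1$.*

The proof is in Appendix B. The product is cancelled by the change of variables $dm_i=v_i\,dx_i$.

For a bounded function $U$, set $M_U=\int_0^\infty e^{U(x)}k^{-1}\varphi(x/k-t')\,dx$. Then, for any Borel set $\mathcal M$ of allowed locations,
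$$\frac1N\log\mathbb E|\mathcal T\cap\mathcal M|\le\sup_{\mathcal M}\Big\{\log2-\frac{E^2}2+E^2z^2+\mathcal D-\langle U(|x|)\rangle+\log M_U\Big\}+o_N(1). \tag{7}$$
Indeed, once the supremum is taken out, the remaining integrand is
$$\prod_i\frac{e^{U(|x_i|)}\varphi(|x_i|/k-t')}{2kM_U}.$$
Divide the range of $(q,t')$ into at most $C_pN^2$ cells of side $1/N$. On each cell, freezing $k$ and $t'$ changes this product by a factor at most $C_p$ and turns it into a probability density. This proves (7).

Now take $U=K\mathbf 1_{[0,5\log p]}$, with $K$ a constant. We use $\varphi(x)/\bar\Phi(x)\le1+x_+$ and $t'\le2t$, and then the bound on $\hat t$ in (6), to get
$$\log M_U\le-\Big(1-\frac{C_Kt\log p}{\sqrt p}\Big)\bar\Phi(t')\le\log\Phi(t)+z^2+C_K\rho\log p .$$
The second step uses $\varphi_ttz\le z^2+\varphi_t^2t^2$, and $\varphi_t^2t^2\ll\rho$ for $a>1$.

By (6) and $\Omega\le\beta^2z^2$, the braces in (7) are at most $\Sigma_0+(C-K)\nu+C_K\rho\log p$, with $C$ independent of $K$. Choose $K=C+1$. By Markov's inequality, for each fixed $\nu_0\ge0$, typically
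$$|\{m\in\mathcal T:\nu\ge\nu_0\}|\le e^{N(\Sigma_0+\eta-\nu_0)}. \tag{8}$$
Taking $\nu_0=0$ completes the proof of (c).

### C. Below the Gardner threshold

Let $3<a<4$, so that $\Delta\le\rho p^{-c}$. By (8) it suffices to count the solutions with $\nu<3\eta$. For these write $1-q=j\rho$, so that $0\le j\le3\log^3p$. Then $\omega\le p^{-c}$, and up to factors $1+O(p^{-c})$,
$$\Omega=2\Delta j^2,\qquad \omega/k=p\varphi_tj .$$
We estimate the terms of (7) in turn.

- Lemma 2 gives $\mathcal D\le\Delta j^2+o(\Delta)$.
- We have $E^2z^2=o(\Delta)$.
- We have $-E^2/2\le-\ell^2/2+C\ell\eta$, and $\ell\eta=o(\Delta)$ because $a<4$.
- Since $\hat t=t+O(p^{-3/2}+tz)$, we have $|t'-t|\le p^{-c}$ and $\varphi_t(t'-t)=-2\Delta j+o(\Delta)$. By concavity, $\log\Phi(t')\le\log\Phi(t)-2\Delta j+o(\Delta)$.

Take $U=\vartheta\operatorname{sech}^2$ with $|\vartheta|\le1$. Then $\langle U\rangle=\vartheta j\rho$ and $e^U-1\le(\vartheta+\vartheta^2)\operatorname{sech}^2$. Moreover
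$$\int_0^\infty\operatorname{sech}^2(x)\,k^{-1}\varphi(x/k-t')\,dx=\rho\,(1+O(p^{-c})).$$
The braces in (7) are thus at most
$$\Sigma_0+\Delta(j^2-2j)+o(\Delta)+\rho\big[\vartheta^2-\vartheta(j-1)+C|\vartheta|p^{-c}\big].$$

Where $|j-1|\le1/\log p$, take $\vartheta=0$. This gives $\Sigma_0-\Delta+o(\Delta)$. Where $\pm(j-1)>1/\log p$, take $\vartheta=\pm1/(2\log p)$. The last term is then at most $-\rho/(5\log^2p)$, which dominates $\Delta\log^6p$. This proves (b).

## IV. The Complexity of the Valleys

Throughout this section $2<a<4$. Set $\delta_*=\varphi_t/t^2$, so that $\delta_*\ll\varphi_t\ll r_1\ll r$.

We compare $H$ with a system of independent spins, through
$$X(m)=\sqrt\gamma\,H(m)+\sqrt{(1-\gamma)\lambda}\ \tilde g\cdot m,\qquad \gamma\in[0,1],\qquad \lambda\in\{p,\ p(1-p\delta_*)\},$$
where $\tilde g$ is an independent standard Gaussian vector. The covariance function of $X$ is $\xi(R)=\gamma R^p+(1-\gamma)\lambda R$. We write $\Gamma(\delta)=\xi(1)-\xi(1-2\delta)$.

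Let $|y\sqrt p-t|\le1/t$, and let $\mathbb P^y$ be the law of the disorder reweighted by $e^{yX(\mathbf 1)}$. Let $D(S)$ be the change in $X$ when the spins in $S$ are flipped, starting from $\mathbf 1$. Call $\sigma$ *good* if
$$X(\tau)\le X(\sigma)-Nr_1\quad\text{whenever}\quad r_1<d(\sigma,\tau)\le2r .$$

**Lemma 3.** *Uniformly in $\gamma$, $\lambda$ and $y$:*

*(i) $\mathbb P^y(\mathbf 1\text{ is not good})\le e^{-Nr_1}$.*

*(ii) Let $\mathcal E$ be the event that $D(\{i\})\le1$ for all $i$, while $D(S)\ge-1$ for some $S$ with $\delta_*\le|S|/N\le r_1$. Then $\mathbb P^y(\mathcal E)\le e^{-cN\varphi_t}$.*

Part (i) is a version of the soft overlap gap of Ref. [10]. Both parts are proved in Appendix C.

### A. An interpolation inside one valley

**Proposition 4.** *Let $\theta(y)$ be the $\mathbb P^y$-probability, at $\gamma=1$, that $\mathbf 1$ is a bottom. Then*
$$\tfrac12\,\Phi\big(y\sqrt{p(1-p\delta_*)}\big)^N\le\theta(y)\le2\,\Phi(y\sqrt p)^N .$$

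The proof localizes Guerra's interpolation, in its version for fractional moments [17]. Reweighting a Gaussian process at one point and then moving that point is familiar from the theory of Pickands constants [18].

*Proof.* Let $b=N^2$ and $n=1-y/b$. Define
$$Z_\sigma=\sum_{\tau\in B_\sigma}e^{bX(\tau)},\qquad G_\sigma(\tau)=\frac{e^{bX(\tau)}}{Z_\sigma}\mathbf 1_{\tau\in B_\sigma},\qquad \psi_\sigma=\frac{e^{bX(\sigma)}}{Z_\sigma^{\,n}}=e^{yX(\sigma)}G_\sigma(\sigma)^n .$$
Write $\hat{\mathbb E}[\,\cdot\,]=\mathbb E[\,\cdot\,]/(2^N\mathbb Ee^{yX(\mathbf 1)})$ and $\Theta(\gamma)=\hat{\mathbb E}\sum_\sigma\psi_\sigma$.

Call a quantity *negligible* if its modulus is at most $e^{-cN\varphi_t}$. Both sides of the claim are at least $e^{-CN\varphi_t/t}$, so negligible terms can be dropped, even after multiplication by a power of $N$. Since $\psi_\sigma\le e^{yX(\sigma)}$, Lemma 3(i) shows that configurations which are not good contribute negligibly to $\Theta$.

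If $\sigma$ is good, then with $\epsilon_N=2^Ne^{-bNr_1}$,
$$Z_\tau\le(1+\epsilon_N)Z_\sigma\quad\text{for all }\tau\in B_\sigma,\qquad G_\sigma\{\tau:d(\sigma,\tau)>r_1\}\le\epsilon_N . \tag{9}$$

*Step 1: $\Theta$ counts bottoms.* Let $\theta_\gamma$ be the $\mathbb P^y$-probability that $\mathbf 1$ is a bottom of $X$. By symmetry, $\theta_\gamma=\hat{\mathbb E}\sum_{\text{bottoms }\sigma^*}e^{yX(\sigma^*)}$.

If $\sigma$ is good, the maximizer $\sigma^*$ of $X$ on $B_\sigma$ is a bottom within distance $r_1$ of $\sigma$. By (9), the total weight $\sum\psi_\sigma$ of the good configurations leading to a given $\sigma^*$ is at most
$$(1+\epsilon_N)Z_{\sigma^*}^{\,y/b}\le(1+\epsilon_N)\,2^{Ny/b}e^{yX(\sigma^*)}.$$
Conversely, by (9), the ball of radius $r_1$ around a good bottom $\sigma^*$ has weight at least $(1-2\epsilon_N)e^{yX(\sigma^*)}$. These balls are disjoint, because distinct bottoms are almost surely more than $r$ apart. Hence
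$$\Theta(\gamma)=(1+o_N(1))\,\theta_\gamma+\text{negligible}.$$
At $\gamma=0$ the spins are independent, and $\theta_0=\Phi(y\sqrt\lambda)^N$.

*Step 2: the derivative.* For $\tau\ne\tau'$,
$$\frac{\partial^2\psi_\sigma}{\partial X(\tau)\,\partial X(\tau')}=b^2n\,\psi_\sigma\big[(1+n)G_\sigma(\tau)G_\sigma(\tau')-\delta_{\sigma\tau}G_\sigma(\tau')-\delta_{\sigma\tau'}G_\sigma(\tau)\big].$$
Adding a constant $w$ to $X$ multiplies $\psi_\sigma$ by $e^{yw}$. In the Gaussian integration by parts, the term containing $\partial_\gamma\xi(1)$ therefore cancels the derivative of the normalization. What remains is
$$\Theta'=\frac{Nb^2n}2\,\hat{\mathbb E}\sum_{\sigma,\tau,\tau'}\mu(\sigma,\tau,\tau')\big[2\dot\Gamma(d(\sigma,\tau))-(1+n)\dot\Gamma(d(\tau,\tau'))\big],$$
where
$$\mu(\sigma,\tau,\tau')=\psi_\sigma G_\sigma(\tau)G_\sigma(\tau'),\qquad \dot\Gamma(\delta)=1-(1-2\delta)^p-2\lambda\delta .$$

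Let $\tilde\mu(\sigma,\tau,\tau')=\mu(\tau',\tau,\sigma)$. If $\sigma$ is good and $\tau,\tau'$ are within $r_1$ of it, then $\sigma,\tau\in B_{\tau'}$, and (9) gives $\tilde\mu\ge(1+\epsilon_N)^{-3}\mu$. The other triples have negligible mean $\mu$-mass.

So the positive part of $\mu-\tilde\mu$ has negligible mean mass. The same holds for the negative part, because $\mu$ and $\tilde\mu$ have equal total mass. We may thus exchange $\sigma$ and $\tau'$ in the second term, which yields
$$\Theta'=\frac{Nb^2n(1-n)}2\,\hat{\mathbb E}\sum_{\sigma,\tau}\psi_\sigma G_\sigma(\tau)\,\dot\Gamma(d(\sigma,\tau))+\text{negligible}. \tag{10}$$

*Step 3: the sign.* For $\lambda=p$ we have $\dot\Gamma\le0$. Integrating (10) gives the upper bound.

For $\lambda=p(1-p\delta_*)$ we have $\dot\Gamma(\delta)\ge2p^2\delta(\delta_*-\delta)$, which is nonnegative for $\delta\le\delta_*$. The pairs at larger distance have total weight
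$$\mathbb E^y\big[G_{\mathbf 1}(\mathbf 1)^n\,G_{\mathbf 1}\{\tau:d(\mathbf 1,\tau)>\delta_*\}\big].$$
Suppose that $\mathbf 1$ is good and $\mathcal E$ fails. If some $D(\{i\})>1$, the first factor is at most $e^{-bn}$. Otherwise the second factor is at most $2^Ne^{-b}$. By Lemma 3 the weight is negligible, and integrating (10) gives the lower bound. ∎

### B. Legendre transform and proof of (a)

Let $\kappa=\sqrt p\,\varphi_t/\Phi(t)$, so that $\kappa^2/2=(1+o(1))\Delta$. Let $\Lambda(y)=\log\Phi(t)+\kappa(y-\ell)$ be the tangent to $\log\Phi(y\sqrt p)$ at $\ell$. For $|y-\ell|\le2\kappa$, Proposition 4, concavity and Taylor's formula give
$$e^{N(\Lambda(y)-C\Delta/t)}\le\theta(y)\le2e^{N\Lambda(y)} . \tag{11}$$
Here we used $\varphi_t\,tp\,\delta_*=2\Delta/t$.

*Upper bound.* The mean number of bottoms with $H\ge N\ell'$ is at most $2^Ne^{N(y^2/2-y\ell')}\theta(y)$. Take $y=\ell-\kappa$. For any fixed $\ell'=\ell-O(\Delta)$, typically
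$$|\{\text{bottoms with }H\ge N\ell'\}|\le e^{N(\Sigma_0-\Delta+o(\Delta))} . \tag{12}$$

*Annealed lower bound.* Put $E=H(\mathbf 1)/N$, which under $\mathbb P^y$ has mean $y$ and variance $1/N$. Let $\epsilon=t^{-1/4}$ and $y=\ell-(1+\epsilon)\kappa$. We have
$$\frac{d\mathbb P^y}{d\mathbb P^{y+w}}=e^{N(w^2/2-w(E-y))}.$$
Taking $w=\pm\epsilon\kappa$ and using (11),
$$\mathbb P^y\big(\mathbf 1\text{ is a bottom},\ |E-y-\kappa|>\epsilon\kappa\big)\le4e^{N(\Lambda(y)-\epsilon^2\kappa^2/2)}=o_N(1)\,\theta(y).$$
Together with Lemma 3(i), this shows that with $\mathbb P^y$-probability at least $\theta(y)/2$, the configuration $\mathbf 1$ is a good bottom and $\ell-2\epsilon\kappa\le E\le\ell$.

Let $\Pi(E)$ be the conditional probability, given $E$, that $\mathbf 1$ is a good bottom. It does not depend on $y$. It is nondecreasing, because given $E$ the increments $D(S)$ have means $-NE\,\Gamma(|S|/N)$ and a fixed covariance. Therefore
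$$\theta(y)/2\le\Pi(\ell)\,\mathbb P^y(E\ge\ell-2\epsilon\kappa)\le\Pi(\ell)\,e^{-N(1-\epsilon)^2\kappa^2/2}.$$
By (11), $N^{-1}\log\Pi(\ell)\ge\log\Phi(t)-\Delta-o(\Delta)$. By monotonicity again, the mean number of good bottoms with $H\ge N(\ell+p^{-9})$ is at least $e^{N(\Sigma_0-\Delta-o(\Delta))}$.

*Quenched lower bound.* Let $A_\sigma$ now be the event that such a good bottom lies within $r_1$ of $\sigma$. Take $W_\sigma=\chi_\sigma G_\sigma(\sigma)$, with $G_\sigma$ defined at $b=p^2$. These weights satisfy the Lipschitz hypothesis of Lemma 1.

The bounds (9) still hold with $\epsilon_N\to0$. So the $r_1$-ball around each such bottom contributes at least $1/2$ to $Z=\sum_\sigma W_\sigma$. By Lemma 1, typically $Z\ge e^{N(\Sigma_0-\Delta-o(\Delta))}$.

Suppose that $A_\sigma$ nearly holds, and let $\sigma'$ be the good bottom for the nearby couplings. For the true couplings, $H(\sigma')\ge N\ell$, and $H(\tau)<H(\sigma')$ whenever $r_1<d(\sigma',\tau)\le2r$. The maximizer of $H$ on $B_{\sigma'}$ is then an element of $\mathcal V$ within $2r_1$ of $\sigma$.

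Finally, the sum of $G_\sigma(\sigma)$ over a ball of radius $2r_1$ is at most one, since each of the $B_\sigma$ involved contains that ball. Hence $Z\le|\mathcal V|+(2/e)^N$. This proves (a).

## V. Families of TAP Solutions

### A. Between the two thresholds

Let $2<a<3$, so that $\eta\ll\Delta$ and $\Delta\le r_1p^{-c}$. By (8), at most $e^{N(\Sigma_0+\eta-2\Delta)}$ solutions have $\nu\ge2\Delta$. Discard their patterns.

By (6), any other $m\in\mathcal T$ has $1-q<2\Delta$ and $H(m)\ge N(\ell-C\Delta)$. Draw independent spins $\tau_i$ with means $m_i$. The mean of $H^\circ(\tau)$ is $H^\circ(m)$, and $d(\tau,\operatorname{sign}m)\le2\Delta$ with probability $1-o_N(1)$. By (3) there is therefore a configuration $\tau$ with
$$d(\tau,\operatorname{sign}m)\le2\Delta,\qquad H(\tau)\ge N\ell',\qquad \ell'=\ell-C'\Delta .$$

By Lemma 3(i) with $y=\ell'$, the mean number of configurations with $H\ge N\ell'$ that are not good is at most $2^Ne^{-N\ell'^2/2-Nr_1}$. The quantities $s(2\Delta)$ and $|\log\Phi(t)|$ are $o(r_1)$. So typically at most $e^{N(\Sigma_0-r_1/2)}$ patterns lie within $2\Delta$ of such a configuration. Discard these too.

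Every remaining pattern is within $2\Delta$ of a good $\tau$ with $H(\tau)\ge N\ell'$. It is thus within $2r_1$ of a bottom with $H\ge N\ell'$. Group the patterns according to this bottom. Distinct groups are at distance at least $r-4r_1\ge r/2$. By (12), their number is at most
$$\mathcal N=e^{N(\Sigma_0-\Delta+o(\Delta))}.$$

The groups with fewer than $e^{N(\Sigma_0-2\eta)}/\mathcal N=e^{(1-o(1))N\Delta}$ members contain at most $e^{N(\Sigma_0-2\eta)}$ patterns in total. Each of the two discarded sets is smaller than this. Since $|\mathcal S|\ge e^{N(\Sigma_0-\eta)}$, the large groups are the families required in (d).

An $r/2$-separated set contains at most one pattern from each group. Adding the two discarded sets gives $\mathcal P\le3\mathcal N$. Together with (c), this completes the proof of (d).

### B. Beyond the end of the BRST branch

Let $1<a<2$, and let $\mathcal A$ be the set in (5). Each $\sigma\in\mathcal A$ has $\ell\le H(\sigma)/N\le\ell+p^{-2}$. By the definition of $\|\cdot\|_\sigma$, it also has at most $p^{-9}N$ negative local fields. We count pairs $\sigma,\tau$ with these two properties at distance $\delta\in[\delta_0,r]$, where $\delta_0=p^{-2}\log^7p$.

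Let $I$ be the set of sites where $\sigma$ and $\tau$ agree. Let $\bar h$ and $\bar h'$ be the averages over $I$ of their local fields, divided by $\sqrt p$. By (2), $\bar h-\sqrt p\,H(\sigma)/N$ is a centered Gaussian of variance $\delta/(N(1-\delta))$. It exceeds $2\sqrt\delta$ with probability at most $e^{-2N(1-\delta)}$. A union bound over $4^N$ pairs shows that typically all the pairs we count satisfy
$$\bar h,\ \bar h'\le t_\delta:=t+3\sqrt\delta .$$

On $I$, the normalized fields minus their averages have the law of $(g_i-\bar g,\ g_i'-\bar g')$. Here the $(g_i,g_i')$ are independent pairs of standard Gaussians with correlation $R=(1-2\delta)^{p-1}$. By permutation symmetry, these centered fields are independent of $H(\sigma)$.

In this representation the event $\{\bar g\ge0,\ \bar g'\ge0\}$ is independent of the centered variables and has probability at least $1/4$. On that event our conditions force $g_i,g_i'\ge-t_\delta$ at all but $2p^{-9}N$ sites of $I$. A given pair is therefore counted with probability at most
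$$4\,e^{-N\ell^2/2+Ns(2p^{-9})}P_2^{\,N(1-2\delta)},\qquad P_2=\mathbb P(g\le t_\delta,\ g'\le t_\delta).$$

If $g\in[t_\delta-\sqrt{p\delta},\,t_\delta]$, then $t_\delta-Rg\le C\sqrt{p\delta}$, because $t\sqrt{p\delta}\le\sqrt a$. Also $1-R^2\ge p\delta$. So in this case $g'>t_\delta$ with conditional probability at least $c$. It follows that
$$P_2\le\Phi(t_\delta)-c\,\varphi_t\sqrt{p\delta}\le\Phi(t)-c'\varphi_t\sqrt{p\delta}.$$

The mean number of pairs at distance $\delta$ is thus at most
$$\exp N\big(\Sigma_0+C\delta\log p-c\,\varphi_t\sqrt{p\delta}\big).$$
The negative term dominates $\delta\log p$, because $\delta\le r$ and $a<2$. It also dominates $\eta$, because $\delta\ge\delta_0$. Typically there are at most $e^{N(\Sigma_0-\eta)}$ such pairs, and by (5) deleting their members leaves at least half of $\mathcal A$.

Among the remaining configurations, all distances are below $\delta_0$ or above $r$. A greedy choice gives an $r$-separated subset, at the cost of a factor $e^{Ns(\delta_0)}=e^{No(\eta)}$. The sign patterns attached to its elements in Sec. III A are $r/2$-separated. Hence $\mathcal P\ge e^{N(\Sigma_0-\eta)}$, and (e) follows from (c). ∎

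## VI. Conclusion

At large $p$ the BRST branch keeps a meaning above the Gardner threshold: it counts valleys, up to $o(\Delta)$. For $2<a<3$ the TAP complexity is larger by $(1+o(1))\Delta$, and this excess comes from solutions that share a valley. Families, as proposed in Ref. [6], thus occur in the range that Ref. [7] assigns to the non-BRST saddle point.

The non-BRST phase is not geometrically uniform. As $a$ decreases to $2$, the lower bound on $N^{-1}\log(|\mathcal T|/\mathcal P)$ approaches the order $p^{-1}$. Just below $a=2$ the same quantity is at most about $p^{-3/2}$.

The theorem does not cover small $p$, nor the TAP geometry at the critical values $a=2$ and $a=3$. It does not decide whether full replica symmetry breaking occurs inside a valley. It does show that, for $2<a<4$, any resulting correction to the complexity of the valleys is $o(\Delta)$.

## Appendix A: From annealed to quenched counts

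We prove Lemma 1 by combining a second moment bound with concentration, a scheme due to Frieze [19].

The seminorm $\|J\|_\sigma$ is a supremum of terms $|J\cdot w|$. Each $w$ is an average of tensors $N^{-(p-1)/2}m^1\otimes\dots\otimes m^p$, with all factors in the cube and at least $p-1$ of them in $\mathcal U_\sigma$. Almost everywhere, $p^{-11}\nabla\log W_\sigma$ lies in the closed convex hull of the $\pm w$. In particular, $\log Z$ is Lipschitz in the Euclidean norm, with constant $p^{11}\sqrt N$.

If $|\sigma\cdot\tau|\le N/2$, then $|m\cdot m'|\le0.7N$ on $\mathcal U_\sigma\times\mathcal U_\tau$. Hence
$$|\nabla\log W_\sigma(J)\cdot\nabla\log W_\tau(J')|\le N\epsilon,\qquad \epsilon=p^{22}(0.7)^{p-2}.$$
Let $J_u$ be a copy of $J$ with correlation $u$. Gaussian integration by parts gives
$$\frac d{du}\mathbb E\,W_\sigma(J)W_\tau(J_u)=\mathbb E\,\nabla W_\sigma(J)\cdot\nabla W_\tau(J_u)\le N\epsilon\ \mathbb E\,W_\sigma(J)W_\tau(J_u).$$
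Integrating, $\mathbb EW_\sigma W_\tau\le e^{N\epsilon}\,\mathbb EW_\sigma\,\mathbb EW_\tau$.

For each $\sigma$, the number of $\tau$ with $|\sigma\cdot\tau|>N/2$ is at most $2^{N+1}e^{-N/8}\le\mathbb EZ$. Since $W_\tau\le1$, we get $\mathbb EZ^2\le2e^{N\epsilon}(\mathbb EZ)^2$.

The Paley-Zygmund inequality gives $\mathbb P(Z\ge\mathbb EZ/2)\ge e^{-N\epsilon}/8$. Gaussian concentration of $\log Z$ then gives, typically,
$$\log Z\ge\log\mathbb EZ-2Np^{11}\sqrt\epsilon .$$
For large $p$ we have $2p^{11}\sqrt\epsilon\le p^{-10}$. ∎

## Appendix B: The determinant of the Hessian

We prove Lemma 2. Homogeneity gives $\nabla^2H\,m=(p-1)\nabla H$. The block of $\beta\nabla^2H$ orthogonal to $m$ is independent of $\nabla H$. It has the law of the same block of a GOE matrix $W$ with $\operatorname{Var}W_{ij}=\alpha(1+\delta_{ij})/N$.

Let $V=\operatorname{diag}(v_i)$. Conditionally on $\nabla F=0$,
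$$-V^{1/2}\beta\nabla^2F\,V^{1/2}\overset{d}{=}I+A+R,\qquad A=\omega V-V^{1/2}WV^{1/2}.$$
Here $R$ has rank at most two, and $\mathbb E\|R\|_F\le C_p$ because $\|x\|^2\le C_pN$. The random part of $A+R$ is $-V^{1/2}PWPV^{1/2}$, where $P$ is the projection orthogonal to $m$.

Let $L(u)=\log\max(|1+u|,1/2)$, which has Lipschitz constant $2$. By the Hoffman-Wielandt inequality, $\operatorname{Tr}L$ has Lipschitz constant $2\sqrt N$ in the Frobenius norm. So $\operatorname{Tr}L(A+R)$ is a $C_p$-Lipschitz function of the underlying standard Gaussians. Gaussian concentration gives
$$\mathbb E|\det(I+A+R)|\le\exp\big(\mathbb E\operatorname{Tr}L(A)+C_p\sqrt N\big).$$

Up to errors bounded by $C_p$, Wick's formula gives
$$\mathbb E\operatorname{Tr}A=N\Omega,\qquad \mathbb E\operatorname{Tr}A^2=N\Omega\,(1+\alpha\langle v^2\rangle),$$
$$\mathbb E\operatorname{Tr}A^4\le8N\big(\omega^4\langle v^4\rangle+2\alpha\Omega\langle v^2\rangle\big)\le8N\Omega\,(\omega^3+2\omega).$$
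By Plefka's criterion, the second moment lies between $N\Omega$ and $2N\Omega$.

The inequality $L(u)\le u+Cu^2$ now gives $\mathcal D\le C\Omega$. The sharper bound follows from $L(u)\le u-u^2/2+C|u|^3$, together with
$$\mathbb E\operatorname{Tr}|A|^3\le\big(\mathbb E\operatorname{Tr}A^2\ \mathbb E\operatorname{Tr}A^4\big)^{1/2}.\qquad ∎$$

## Appendix C: The landscape near a reweighted configuration

We prove Lemma 3. Write $\delta=|S|/N$.

*(i)* Under $\mathbb P^y$, $D(S)$ is Gaussian with mean $-Ny\Gamma(\delta)$ and variance $2N\Gamma(\delta)$. For $\delta\le2r$ we have $\Gamma(\delta)=2p\delta(1+o(1))$. So for $r_1<\delta\le2r$,
$$\mathbb P^y\big(D(S)>-Nr_1\big)\le\exp\big[-(a/2-o(1))\,N\delta\log p\big].$$
The number of sets of this size is at most
$$(e/\delta)^{N\delta}\le\exp\big[((a+2)/4+o(1))\,N\delta\log p\big].$$
Since $a/2>(a+2)/4$, a union bound proves (i).

*(ii)* Let $h_i=\partial_iX(\mathbf 1)$ and write $D(S)=-2\sum_{i\in S}h_i+Q(S)$. A direct computation gives, for $\delta\le r_1$,
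$$0\le\mathbb E^yQ(S)=Ny\,[2\delta\xi'(1)-\Gamma(\delta)]\le2Nyp^2\delta^2,$$
$$\operatorname{Var}Q(S)=N\big[2\Gamma(\delta)-4\delta\xi'(1-2\delta)+4\delta^2\xi''(1)\big]\le8Np^2\delta^2 .$$

Let $w=p\sqrt{r_1}\log p$. Then $1\le w\le p^{1/2-c}$, and the mean of $Q(S)$ is $o(w|S|)$. Hence
$$\mathbb P^y\big(|Q(S)|>w|S|\big)\le2e^{-Nr_1\log^2p/64}.$$
There are at most $e^{2Nr_1\log p}$ sets with $\delta\le r_1$. So, outside an event of probability $e^{-Nr_1}$, we have $|Q(S)|\le w|S|$ for all of them.

Assume this bound and $\mathcal E$. The single flips give $h_i\ge-w$ for every $i$. The set $S$ in $\mathcal E$ gives $\sum_{i\in S}(h_i+w)\le2w|S|$. Hence at least $\delta_*N/2$ sites have $|h_i|\le3w$.

Under $\mathbb P^y$ the fields are as in (2), shifted by $y\xi'(1)$, and $\operatorname{Var}\zeta\le p/N$. Thus
$$\mathbb P^y(|\zeta|>1/t)\le2e^{-N/(2pt^2)}\le e^{-Nr_1}.$$
Given $\zeta$ with $|\zeta|\le1/t$, the events $|h_i|\le3w$ are independent. Each has probability at most $C\varphi_tw/\sqrt p\le\delta_*p^{-c}$. The probability that at least $\delta_*N/2$ of them occur is at most
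$$(2e\,p^{-c})^{\delta_*N/2}\le e^{-c'N\varphi_t},$$
because $\delta_*\log p=\varphi_t/a$. Since $r_1\gg\varphi_t$, this proves (ii). ∎
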